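\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title[Subadditivity of Symmetric Divergence Measures]{SUBADDITIVITY OF
GENERALIZED SYMMETRIC DIVERGENCE MEASURES ON PRODUCTS AND BAYESIAN NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja's \textit{AG and JS--divergence of type $s$},
\[
\W_s(P\|Q)=[s(s-1)]^{-1}\left[\sum_{i=1}^n
\left(\frac{p_i^{1-s}+q_i^{1-s}}{2}\right)
\left(\frac{p_i+q_i}{2}\right)^s-1\right],
\]
contains the triangular discrimination and, as limits, the Jensen--Shannon
and arithmetic--geometric divergences. We determine how it behaves when
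observations on finite alphabets are combined. It is \textit{subadditive} on
product distributions if and only if
\[
0\leqslant(s+1)(s+2)\leqslant4,
\]
a union of two disjoint intervals. For exactly the same $s$ it is subadditive
on all \textit{Bayesian networks}. It is \textit{strongly subadditive} if and
only if $0\leqslant s\leqslant(\sqrt{17}-3)/2$, which is also the exact range
in which it is always concave in the sample size. It is
\textit{superadditive} if and only if $s\geqslant1$. In particular, the
triangular discrimination satisfies, with constant one, the network inequality
proved by Daskalakis and Pan for Hellinger's discrimination. The main tool is
a theorem on bounded Csisz\'ar divergences with a smooth generator
$f(x)=xf(1/x)$: if $x^2f''(x)$ is first convex and then concave on $(0,1)$,
then subadditivity on products and on networks are both equivalent to
$f(0)\geqslant f''(1)$.
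\end{abstract}

\maketitle

\section{Introduction}

Write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\},
\qquad n\geqslant1 .
\]
Unless the contrary is stated, every distribution below, including every joint
distribution, belongs to some $\Gamma_n$. Taneja \cite{tan} compared the
following symmetric measures of the divergence between $P,Q\in\Gamma_n$, and
his paper gives their original sources.

\medskip
\textbf{$\bullet$ Triangular and Hellinger Discriminations}
\[
\Delta(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
h(P\|Q)=1-\sum_{i=1}^n\sqrt{p_iq_i}.
\]

\textbf{$\bullet$ Jensen--Shannon (JS) Divergence}
\[
I(P\|Q)=\frac12\sum_{i=1}^n\left[p_i\ln\frac{2p_i}{p_i+q_i}
+q_i\ln\frac{2q_i}{p_i+q_i}\right].
\]

\textbf{$\bullet$ Taneja's $d$-Divergence}
\[
d(P\|Q)=1-\sum_{i=1}^n\frac{\sqrt{p_i}+\sqrt{q_i}}{2}\sqrt{\frac{p_i+q_i}{2}}.
\]

\textbf{$\bullet$ Arithmetic--Geometric (AG) Divergence}
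\[
T(P\|Q)=\sum_{i=1}^n\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\]

\textbf{$\bullet$ J-Divergence and Symmetric Chi-square Divergence}
\[
J(P\|Q)=\sum_{i=1}^n(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
\Psi(P\|Q)=\sum_{i=1}^n\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]

\medskip
He placed them in two one-parameter families, $\V_s$ and $\W_s$, and proved
the chain
\begin{equation}\label{chain}
\tfrac14\Delta\leqslant I\leqslant h\leqslant4d\leqslant\tfrac18J
\leqslant T\leqslant\tfrac1{16}\Psi .
\end{equation}

The member $J$ of this chain is additive over independent observations. This
suggests a question about the two families. For which $s$ is the divergence of
a joint observation at most the sum of the divergences of its parts, and does
the answer change when the parts are dependent?

For $\V_s$ the answer is elementary. For $\W_s$ it is given by
Theorem~\ref{main}. With
\[
s_-=\frac{-3-\sqrt{17}}2=-3.561\ldots,\qquad
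s_+=\frac{-3+\sqrt{17}}2=0.561\ldots,
\]
and with the definitions of Section 2, it reads as follows.
\begin{center}
\medskip
\begin{tabular}{l|l}
Property of $\W_s$ & Exact range of $s$\\ \hline
subadditive on products & $[s_-,-2]\cup[-1,s_+]$\\
subadditive on Bayesian networks & $[s_-,-2]\cup[-1,s_+]$\\
strongly subadditive & $[0,s_+]$\\
concave in the sample size & $[0,s_+]$\\
superadditive & $[1,\infty)$
\end{tabular}
\medskip
\end{center}
The difficulty lies in the range $s<0$. There the generator $f$ of $\W_s$
fails the usual sufficient condition that $x^2f''(x)$ be concave, and strong
subadditivity is false. This range is settled by a general result on
Csisz\'ar's $f$-divergence, Theorem~\ref{general}.

\section{Generalized Measures and Forms of Subadditivity}

We recall the two families of \cite{tan} and then define the properties to be
studied. Both families are defined at $s=0,1$ by continuity.

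\subsection*{2.1. J-Divergence of Type $s$}
This is the measure
\[
\V_s(P\|Q)=[s(s-1)]^{-1}\Big[\sum_{i=1}^n
\big(p_i^sq_i^{1-s}+p_i^{1-s}q_i^s\big)-2\Big].
\]
It gives $\V_{1/2}=8h$, $\V_0=\V_1=J$ and $\V_{-1}=\V_2=\frac12\Psi$.

\subsection*{2.2. AG and JS--Divergence of Type $s$}
This is the measure
\[
\W_s(P\|Q)=[s(s-1)]^{-1}\left[\sum_{i=1}^n
\left(\frac{p_i^{1-s}+q_i^{1-s}}{2}\right)
\left(\frac{p_i+q_i}{2}\right)^s-1\right].
\]
It gives
\[
\W_{-2}=\W_{-1}=\tfrac14\Delta,\quad \W_0=I,\quad \W_{1/2}=4d,\quad
\W_1=T,\quad \W_2=\tfrac1{16}\Psi .
\]

\subsection*{2.3. Forms of Subadditivity}
Let $D$ be a nonnegative divergence measure with $D(P\|P)=0$. For two joint
distributions $P,Q$ and a group of variables $X$, let $D[X]$ denote the
divergence between the marginals $P_X$ and $Q_X$. It is zero for an empty
group. Call $(P_{XYZ},Q_{XYZ})$ a \textit{Markov pair} if $X$ and $Z$ are
conditionally independent given $Y$ under both distributions.

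\medskip
\textbf{$\bullet$ Subadditivity (on Products).} For all $P_1,Q_1\in\Gamma_n$
and $P_2,Q_2\in\Gamma_m$, and all $n,m$,
\begin{equation}\label{sub}
D(P_1\times P_2\|Q_1\times Q_2)\leqslant D(P_1\|Q_1)+D(P_2\|Q_2).
\end{equation}

\textbf{$\bullet$ Subadditivity on Bayesian Networks} (Daskalakis and Pan
\cite{dp}; Ding et al.\ \cite{ddf})\textbf{.} For all sets of parents
$\Pi_j\subset\{1,\dots,j-1\}$, $1\leqslant j\leqslant m$, and all $P,Q$ of the
form $P(x)=\prod_jP(x_j|x_{\Pi_j})$, $Q(x)=\prod_jQ(x_j|x_{\Pi_j})$,
\begin{equation}\label{net}
D(P\|Q)\leqslant\sum_{j=1}^mD[X_jX_{\Pi_j}].
\end{equation}

\textbf{$\bullet$ Strong Subadditivity.} For all Markov pairs,
\begin{equation}\label{strong}
D[XYZ]+D[Y]\leqslant D[XY]+D[YZ].
\end{equation}

\textbf{$\bullet$ Concavity in the Sample Size.} For all $P,Q$ and
$m\geqslant1$,
\begin{equation}\label{conc}
D(P^{m+1}\|Q^{m+1})+D(P^{m-1}\|Q^{m-1})\leqslant2D(P^m\|Q^m),
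\end{equation}
where $P^m$ is the $m$-fold product and $D(P^0\|Q^0)=0$.

\medskip
Reversing (\ref{sub}), (\ref{strong}) and (\ref{conc}) defines
\textit{superadditivity}, \textit{strong superadditivity} and
\textit{convexity in the sample size}. Taking $X,Y,Z$ independent shows that
(\ref{strong}) implies (\ref{sub}) and (\ref{conc}), and likewise for the
reversed inequalities. A network without edges shows that (\ref{net}) implies
(\ref{sub}). Hence each of the four properties implies
\begin{equation}\label{two}
D(P^2\|Q^2)\leqslant2D(P\|Q)\qquad\text{for all }P,Q\in\Gamma_2 .
\end{equation}

The next lemma is the induction used in \cite{dp,ddf}, with one more term
retained.

\begin{lemma}\label{induction}
Let $\eta\geqslant0$, and suppose that for all Markov pairs
\begin{equation}\label{eta}
D[XYZ]+\eta\,D[Y]\leqslant D[XY]+D[YZ].
\end{equation}
Then, for $P,Q$ as in $(\ref{net})$,
\begin{equation}\label{neteta}
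D(P\|Q)\leqslant\sum_{j=1}^m\big(D[X_jX_{\Pi_j}]-\eta\,D[X_{\Pi_j}]\big).
\end{equation}
In particular, $D$ is subadditive on Bayesian networks.
\end{lemma}

\begin{proof}
Take $Z=X_j$ and $Y=X_{\Pi_j}$, and let $X$ consist of the remaining variables
of index less than $j$. The corresponding marginals form a Markov pair. So
$D[X_1\dots X_j]-D[X_1\dots X_{j-1}]$ is at most the $j$th term of
(\ref{neteta}). Now sum over $j$.
\end{proof}

\begin{remark}
$(i)$ Daskalakis and Pan \cite{dp} proved (\ref{net}) for $h$ and used it to
test Bayesian networks. Ding, Daskalakis and Feizi \cite{ddf} proved it for
the Kullback--Leibler information and for $J$. They obtained it up to a factor
$1/\ln2$ for $I$, up to a factor $2$ for the variational distance, and up to a
factor for general smooth $f$-divergences when $P$ and $Q$ are close.

$(ii)$ Suppose that a fair bit decides whether an observation is drawn from
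$P$ or from $Q$. The mutual information between the bit and the observation is
$I(P\|Q)$, so (\ref{strong}) for $I$ follows from Shannon's chain rule. Their
$\chi^2$-information is $\frac12\Delta(P\|Q)$. Subadditivity of the
$\chi^2$-information was proved for symmetric channels by Evans et al.\
\cite{ekps} on trees and by Abbe and Boix \cite{ab} on general graphs. In the
present paper no symmetry is imposed on the pair $(P,Q)$.

$(iii)$ For recent work on subadditivity of $f$-divergences and
$f$-informations over products, see Abin et al.\ \cite{azg} and Abin and
Gohari \cite{ag}. Cruz, Calmon and Yu \cite{ccy} determined the
$f$-divergences whose value on a product is a function of their values on the
factors. These are the power divergences and the combinations of the two
Kullback--Leibler informations, so $\W_s$ has no such product formula.
\end{remark}

\section{Csisz\'ar's $f$-Divergence and Its Subadditivity}

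Let $\F$ be the class of convex functions $f\in C^4(0,\infty)$ such that
\[
f(1)=0,\qquad f(x)=xf(1/x).
\]
Each $f\in\F$ generates a symmetric $f$-divergence (Csisz\'ar \cite{csi})
\[
C_f(P\|Q)=\sum_{i=1}^nq_if\Big(\frac{p_i}{q_i}\Big).
\]
The symmetry gives $f'(1)=0$. Thus $f\geqslant0$, $f'\leqslant0$ on $(0,1]$,
and the limit $f(0):=f(0+)$ exists in $[0,\infty]$. By symmetry again,
$f(x)\leqslant(1+x)f(0)$ for all $x$, and so
\begin{equation}\label{bounded}
0\leqslant C_f(P\|Q)\leqslant2f(0).
\end{equation}
We write
\[
(Lg)(x)=x^2g''(x),\qquad k_f=Lf .
\]

\begin{theorem}\label{easy}
Let $f\in\F$.
\begin{itemize}
\item[(i)] If $k_f$ is concave on $(0,\infty)$, then $C_f$ is strongly
subadditive. If $k_f$ is convex there, then $C_f$ is strongly superadditive.
\item[(ii)] If $C_f$ satisfies $(\ref{two})$, then $k_f''(1)\leqslant0$. If it
satisfies the reverse of $(\ref{two})$, then $k_f''(1)\geqslant0$.
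\end{itemize}
\end{theorem}

The proof uses an integral formula for the difference between the two sides of
(\ref{strong}). By a \textit{likelihood ratio} we mean a positive random
variable $A$ that takes finitely many values and has $\E A=1$. For independent
likelihood ratios $A,B$ and $\lambda>0$, put
\[
\delta_f(\lambda;A,B)=\E\big[f(\lambda AB)-f(\lambda A)-f(\lambda B)
+f(\lambda)\big].
\]
Given a Markov pair and a value $y$ of $Y$, let
\[
\lambda_y=\frac{P(y)}{Q(y)},\qquad A_y=\frac{P(X|y)}{Q(X|y)},\qquad
B_y=\frac{P(Z|y)}{Q(Z|y)} .
\]
Under $Q(\cdot|y)$ the variables $A_y$ and $B_y$ are independent likelihood
ratios, and
\begin{equation}\label{reduce}
C_f[XYZ]+C_f[Y]-C_f[XY]-C_f[YZ]=\sum_yQ(y)\,\delta_f(\lambda_y;A_y,B_y).
\end{equation}

To a likelihood ratio $A$ we attach the function
\begin{equation}\label{gamma}
\gamma_A(t)=\min(1,e^t)-\E\min(1,e^tA)=
\begin{cases}\E(e^tA-1)_+,&t\leqslant0,\\ \E(1-e^tA)_+,&t\geqslant0,\end{cases}
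\end{equation}
where $x_+=\max(x,0)$. It is continuous, piecewise smooth and nonnegative, and
it vanishes outside $[-\ln\max A,\,-\ln\min A]$. It is nonincreasing on
$[0,\infty)$. If $A$ is not constant, it is strictly increasing on
$[-\ln\max A,\,0]$. For all but finitely many $t<0$,
\begin{equation}\label{slope}
0\leqslant\gamma_A'(t)=e^t\,\E\big[A\,\mathbf 1_{\{e^tA>1\}}\big]\leqslant e^t .
\end{equation}

\begin{lemma}\label{rep}
Let $f\in\F$ and $w(t)=(L^2f)(e^{-t})=e^{-2t}k_f''(e^{-t})$. For independent
likelihood ratios $A,B$ and all real $z$,
\begin{equation}\label{formula}
\delta_f(e^{-z};A,B)=\int_{-\infty}^\infty w(t)\,(\gamma_A*\gamma_B)(t-z)\,dt,
\end{equation}
where $*$ denotes convolution on $\mathbb R$.
\end{lemma}

\begin{proof}
Let $g\in C^2(0,\infty)$. Apply Taylor's formula with integral remainder at a
point to the left of all values of $A$. Since $\E A=1$, this gives
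\[
\E g(A)-g(1)=\int_0^\infty g''(a)\big[\E(A-a)_+-(1-a)_+\big]\,da .
\]
The bracket equals $\min(1,a)-\E\min(A,a)=a\gamma_A(-\ln a)$. Substitute
$a=e^{-t}$ and use the fact that $L$ commutes with dilations. We get
\begin{equation}\label{once}
\E g(\lambda A)-g(\lambda)=\int_{-\infty}^\infty
(Lg)(\lambda e^{-t})\,\gamma_A(t)\,dt .
\end{equation}
For $g(x)=\E f(xB)-f(x)$, the left side of (\ref{once}) is
$\delta_f(\lambda;A,B)$. A second use of (\ref{once}) gives
\[
(Lg)(x)=\E(Lf)(xB)-(Lf)(x)=\int_{-\infty}^\infty
(L^2f)(xe^{-t'})\,\gamma_B(t')\,dt' .
\]
Inserting this in (\ref{once}), with $\lambda=e^{-z}$, proves (\ref{formula}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{easy}]
Part (i) follows from (\ref{reduce}) and (\ref{formula}), because
$\gamma_A*\gamma_B\geqslant0$. For part (ii) take
$P=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $Q=(\frac12,\frac12)$.
Then $C_f(P^2\|Q^2)-2C_f(P\|Q)=\delta_f(1;A,B)$, where $A$ and $B$ take the
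values $1\pm\varepsilon$. The function $\gamma_A*\gamma_B$ is nonnegative and
not identically zero, and its support shrinks to $\{0\}$ as
$\varepsilon\to0$. If $w(0)=k_f''(1)$ is nonzero, then $\delta_f(1;A,B)$ has
the same sign for small $\varepsilon>0$.
\end{proof}

\begin{remark}
Formula (\ref{once}) is a form of the classical representation of an
$f$-divergence as a mixture of statistical informations; see Liese and Vajda
\cite{lv}. Generators with concave $x^2f''(x)$ were singled out by Wang and
Gohari \cite{wg}; see also \cite{azg} for subadditivity on products. We claim
no novelty for this sufficient condition.
\end{remark}

The next theorem allows $k_f''$ to change sign.

\begin{theorem}\label{general}
Let $f\in\F$ and $0<f(0)<\infty$. Suppose that, for some $x_0\in[0,1]$,
\begin{equation}\label{cross}
k_f''\geqslant0\ \text{ on }(0,x_0),\qquad k_f''\leqslant0\ \text{ on }(x_0,1).
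\end{equation}
Then the number
\begin{equation}\label{etaf}
\eta_f=\frac{f(0)}{\displaystyle\sup_{0<x\leqslant1}
\big[x^2f''(x)-xf'(x)+f(x)\big]}
\end{equation}
belongs to $(0,1]$, and the following statements are equivalent:
\begin{itemize}
\item[(a)] $f(0)\geqslant f''(1)$;
\item[(b)] $C_f$ satisfies $(\ref{eta})$ with $\eta=\eta_f$ for all Markov
pairs;
\item[(c)] $C_f$ is subadditive on Bayesian networks;
\item[(d)] $C_f$ is subadditive on products;
\item[(e)] $C_f$ satisfies $(\ref{two})$.
\end{itemize}
\end{theorem}

We need two lemmas, in both of which $f$ satisfies the hypotheses of the
theorem. Put
\[
F(t)=f(e^{-t}),\qquad u=F''+2F'+F .
\]
With $x=e^{-t}$ we have $u(t)=x^2f''(x)-xf'(x)+f(x)$, so $u\geqslant0$ on
$[0,\infty)$. In the variable $t$ the operator $L$ is
$\frac{d}{dt}(\frac{d}{dt}+1)$. Therefore
\[
w=u'' .
\]
Let $t_0=-\ln x_0\in[0,\infty]$. By (\ref{cross}),
\begin{equation}\label{crossw}
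w\leqslant0\ \text{ on }(0,t_0),\qquad w\geqslant0\ \text{ on }(t_0,\infty).
\end{equation}

\begin{lemma}\label{ulemma}
For $z\geqslant0$,
\begin{equation}\label{green}
F(z)=\int_0^zre^{-r}u(z-r)\,dr .
\end{equation}
Moreover $u(t)\to f(0)$ as $t\to\infty$, and
\begin{equation}\label{ramp}
\int_0^\infty w(t)(t-c)_+\,dt=
\begin{cases}u(c)-f(0),&c\geqslant0,\\[2pt]
f''(1)-f(0)+\frac c2f''(1),&c\leqslant0,\end{cases}
\end{equation}
where the integral converges absolutely.
\end{lemma}

\begin{proof}
Both sides of (\ref{green}) solve $y''+2y'+y=u$ with $y(0)=y'(0)=0$, so they
are equal.

By (\ref{crossw}), $u$ is convex or concave on some half-line $[t_1,\infty)$.
It therefore has a limit in $[0,\infty]$. Since $\int_0^\infty re^{-r}dr=1$,
formula (\ref{green}) shows that $F$ has the same limit. Hence the limit is
$f(0)$, which is finite. It follows that on this half-line $u'$ has constant
sign and $|u'|$ is nonincreasing. So, for large $t$,
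\[
\tfrac t2|u'(t)|\leqslant|u(t)-u(t/2)|\longrightarrow0 .
\]

Integration by parts now shows that the integral in (\ref{ramp}) equals
$u(c)-f(0)$ for $c\geqslant0$, and $u(0)+cu'(0)-f(0)$ for $c\leqslant0$. The
convergence is absolute because $w$ is eventually of one sign. Finally,
$u(0)=f''(1)$. The function $e^{t/2}F(t)$ is even, which gives
$F'''(0)=-\frac32f''(1)$ and hence $u'(0)=\frac12f''(1)$.
\end{proof}

By this lemma $f(0)\leqslant\sup_{t\geqslant0}u(t)<\infty$. Thus
$\eta_f\in(0,1]$, and
\begin{equation}\label{useeta}
u(c)-f(0)\leqslant(1-\eta_f)\,u(c),\qquad c\geqslant0 .
\end{equation}
The second lemma estimates one half of the integral (\ref{formula}).

\begin{lemma}\label{half}
Suppose also that $f(0)\geqslant f''(1)$. For likelihood ratios $A,B$ put
\[
\Lambda(z;A,B)=\int_0^\infty w(t)\,(\gamma_A*\gamma_B)(t-z)\,dt .
\]
Then
\[
\Lambda(z;A,B)\leqslant
\begin{cases}0,&z\leqslant0,\\ (1-\eta_f)F(z),&z\geqslant0.\end{cases}
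\]
\end{lemma}

\begin{proof}
If $A$ or $B$ is constant, then $\Lambda=0$ and there is nothing to prove.
Otherwise we cut $\gamma_A$ and $\gamma_B$ into horizontal layers. For
$0<a<\gamma_A(0)$, the set $\{\gamma_A>a\}$ is a bounded open interval that
contains $0$. Denote its left endpoint by $-\alpha(a)$ and its length by
$\ell(a)$. Define $-\beta(b)$ and $m(b)$ in the same way from
$\{\gamma_B>b\}$. The convolution of the indicators of two intervals is a
trapezoid, so
\begin{equation}\label{layers}
(\gamma_A*\gamma_B)(t-z)=\int_0^{\gamma_A(0)}\!\!\int_0^{\gamma_B(0)}
\tau_{a,b}(t)\,db\,da,
\end{equation}
where, with $c=z-\alpha(a)-\beta(b)$,
\[
\tau_{a,b}(t)=\Big(\min\big\{t-c,\ \ell(a),\ m(b),\
\ell(a)+m(b)-(t-c)\big\}\Big)_+ .
\]

Fix $a$ and $b$. Put $\rho(t)=1$ for $t\leqslant c$, put
$\rho(t)=\tau_{a,b}(t)/(t-c)$ for $t>c$, and put $\rho(\infty)=0$. Then $\rho$
is nonincreasing, $0\leqslant\rho\leqslant1$, and
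$\tau_{a,b}(t)=\rho(t)(t-c)_+$. By (\ref{crossw}),
\[
w(t)\big(\rho(t)-\rho(t_0)\big)\leqslant0,\qquad t>0 .
\]
Multiplying by $(t-c)_+$ and integrating, we obtain
\[
\int_0^\infty w(t)\tau_{a,b}(t)\,dt\leqslant
\rho(t_0)\int_0^\infty w(t)(t-c)_+\,dt .
\]
For $c\leqslant0$ the right side is nonpositive, by (\ref{ramp}) and the
assumption $f(0)\geqslant f''(1)$. For $c>0$ it is at most $(1-\eta_f)u(c)$,
by (\ref{ramp}), (\ref{useeta}) and $u(c)\geqslant0$. Let $\tilde u$ be the
nonnegative function equal to $u$ on $(0,\infty)$ and to $0$ elsewhere. From
(\ref{layers}) we get
\[
\Lambda(z;A,B)\leqslant(1-\eta_f)\int_0^{\gamma_A(0)}\!\!\int_0^{\gamma_B(0)}
\tilde u\big(z-\alpha(a)-\beta(b)\big)\,db\,da .
\]

Now substitute $a=\gamma_A(-\alpha)$ and $b=\gamma_B(-\beta)$. By
(\ref{slope}), the two Jacobians are at most $e^{-\alpha}$ and $e^{-\beta}$ in
absolute value. Hence
\begin{align*}
\Lambda(z;A,B)&\leqslant(1-\eta_f)\int_0^\infty\!\!\int_0^\infty
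\tilde u(z-\alpha-\beta)\,e^{-\alpha-\beta}\,d\beta\,d\alpha\\
&=(1-\eta_f)\int_0^\infty re^{-r}\,\tilde u(z-r)\,dr .
\end{align*}
The last integral is $0$ for $z\leqslant0$. By (\ref{green}), it is exactly
$F(z)$ for $z\geqslant0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(a)$\Rightarrow$(b). Given a likelihood ratio $A$, let $A^*$ take the value
$1/a$ with probability $a\Pr(A=a)$. This is again a likelihood ratio, and
(\ref{gamma}) gives $\gamma_{A^*}(t)=e^t\gamma_A(-t)$. Consequently
\[
(\gamma_{A^*}*\gamma_{B^*})(t)=e^t(\gamma_A*\gamma_B)(-t).
\]
The operator $L$ preserves the identity $g(x)=xg(1/x)$, so $w(-t)=e^tw(t)$.
Split the integral (\ref{formula}) at $t=0$, and replace $t$ by $-t$ in the
part where $t<0$. This gives
\[
\delta_f(e^{-z};A,B)=\Lambda(z;A,B)+e^{-z}\Lambda(-z;A^*,B^*).
\]
Apply Lemma~\ref{half} to both terms and use $e^{-z}F(-z)=F(z)$. For either
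sign of $z$ we obtain, with $\lambda=e^{-z}$,
\[
\delta_f(\lambda;A,B)\leqslant(1-\eta_f)f(\lambda).
\]
So the right side of (\ref{reduce}) is at most $(1-\eta_f)C_f[Y]$, which is
(b).

(b)$\Rightarrow$(c) is Lemma~\ref{induction}, and
(c)$\Rightarrow$(d)$\Rightarrow$(e) were noted in Section 2.3.

(e)$\Rightarrow$(a). Let $Q=(a,1-a)$ and let $P\to(1,0)$. Since
$af(1/a)=f(a)$,
\[
C_f(P\|Q)\to f(a)+(1-a)f(0),\qquad C_f(P^2\|Q^2)\to f(a^2)+(1-a^2)f(0).
\]
Thus (\ref{two}) gives $f(a^2)-2f(a)\leqslant(1-a)^2f(0)$. Divide by $(1-a)^2$
and let $a\to1$. The result is $f''(1)\leqslant f(0)$.
\end{proof}

\begin{remark}
$(i)$ The implication (d)$\Rightarrow$(c) is false for symmetric
$f$-divergences in general. The variational distance $V=\sum_i|p_i-q_i|$ is
subadditive on products, by the triangle inequality. Let
$P_Y=(\frac35,\frac25)$ and $Q_Y=(\frac25,\frac35)$. Given $Y=1$, let $X,Z$ be
independent, each with law $(\frac23,\frac13)$ under $P$ and $(1,0)$ under
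$Q$. Given $Y=2$, exchange these two laws. Then $V[XYZ]=\frac{14}{15}$,
whereas $V[XY]+V[YZ]=\frac45$. So (\ref{net}) fails for the network
$Y\to X$, $Y\to Z$ once the term $V[Y]=\frac25$ is omitted. To violate
(\ref{net}) itself, keep $P_Y$ and $Q_Y$, and give $Y$ three such children.
The left side of (\ref{net}) is then $\frac{58}{45}$ and the right side is
$\frac85$, so a larger example is needed. Take
$P_Y=(\frac1{1+a},\frac a{1+a})$, let $Q_Y$ be its reverse, replace
$(\frac23,\frac13)$ by $(a,1-a)$, and give $Y$ four children. The two sides of
(\ref{net}) become
\[
\frac{2(1+a-2a^4)}{1+a}\sim7(1-a)\qquad\text{and}\qquad
\frac{10(1-a)}{1+a}\sim5(1-a)
\]
as $a\to1$. Thus (\ref{net}) fails for $a$ near $1$, and by continuity it
fails for strictly positive distributions too.

$(ii)$ Theorem~\ref{general} also applies outside the two families of this
paper. For $\nu>1$, the divergence of \"Osterreicher and Vajda \cite{ov} is
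generated, up to a constant factor, by
\[
f(x)=\frac1{\nu-1}\left[\Big(\frac{1+x^\nu}2\Big)^{1/\nu}-\frac{1+x}2\right].
\]
Here $k_f(x)=2^{-1/\nu}x^\nu(1+x^\nu)^{1/\nu-2}$, and
\[
\frac{x^2k_f''(x)}{k_f(x)}=\nu(\nu-1)-(2\nu-1)(3\nu-1)\frac{x^\nu}{(1+x^\nu)^2}
\]
decreases on $(0,1)$. So (\ref{cross}) holds. This divergence is therefore
subadditive, on products or on networks, if and only if
$2^{2-1/\nu}\geqslant\nu+1$.
\end{remark}

Our last general result is an obstruction to concavity in the sample size.

\begin{theorem}\label{sample}
Let $f\in\F$ and $0<f(0)<\infty$. If $f'(0+)$ is finite, then $(\ref{conc})$
fails for $C_f$ for some $P,Q\in\Gamma_2$ and some $m$.
\end{theorem}

\begin{proof}
Put $g(x)=(1+x)f(0)-f(x)$. This function is concave and nonnegative, with
$g(0+)=0$, $g(1)>0$ and $g(x)=xg(1/x)$. Since $\kappa=g'(0+)$ is finite,
\begin{equation}\label{gbound}
0\leqslant g(x)\leqslant\kappa\min(1,x).
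\end{equation}
Let $P=(\varepsilon,1-\varepsilon)$ and $Q=(\frac12,\frac12)$. Then
\[
2f(0)-C_f(P^m\|Q^m)=\sum_{j=0}^m\binom mj2^{-m}
g\big(2^m\varepsilon^j(1-\varepsilon)^{m-j}\big).
\]
By (\ref{gbound}), the term $j=0$ is at most $\kappa2^{-m}$, and the terms
with $j\geqslant2$ add up to at most $\kappa m^2\varepsilon^2$. Fix
$i\in\mathbb Z$, take $\varepsilon=2^{-l}$ and $m=l+i$, and let $l\to\infty$.
The term $j=1$ dominates, and
\[
\frac{2^l}{l}\Big[2f(0)-C_f(P^{l+i}\|Q^{l+i})\Big]\longrightarrow
2^{-i}g(2^i)=g(2^{-i}).
\]
If (\ref{conc}) held for all these pairs, then $i\mapsto g(2^{-i})$ would be
convex on $\mathbb Z$. It is bounded, so it would be constant. But it is
positive at $i=0$ and tends to $0$ as $i\to+\infty$.
\end{proof}

\section{Subadditivity of Generalized Divergence Measures}

We now apply Theorems \ref{easy}--\ref{sample} to $\V_s$ and $\W_s$. Their
generators are taken from \cite{tan}, with the values at $s=0,1$ understood as
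limits.

\subsection*{4.1. J-Divergence of Type $s$}
We have $\V_s=C_{\phi_s}$, where
\[
\phi_s(x)=[s(s-1)]^{-1}\big[x^s+x^{1-s}-(1+x)\big]\in\F .
\]
The following elementary fact is recorded for comparison.

\begin{property}\label{vs}
For $0\leqslant s\leqslant1$, the measure $\V_s$ is strongly subadditive. For
$s\leqslant0$ or $s\geqslant1$, it is strongly superadditive. Outside these
respective ranges it is not even subadditive, or superadditive.
\end{property}

\begin{proof}
Here $k_{\phi_s}(x)=x^s+x^{1-s}$, whose second derivative has the sign of
$s(s-1)$ for all $x$. Apply Theorem~\ref{easy}.
\end{proof}

\subsection*{4.2. AG and JS--Divergence of Type $s$}
We have $\W_s=C_{\psi_s}$, where
\[
\psi_s(x)=[s(s-1)]^{-1}\left[\frac{x^{1-s}+1}2\Big(\frac{x+1}2\Big)^s
-\frac{x+1}2\right]\in\F
\]
and
\begin{equation}\label{psi2}
\psi_s''(x)=2^{-s-1}(x^{-s-1}+1)(x+1)^{s-2}.
\end{equation}
The second derivative of $x^a(1+x)^b$ is
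\[
x^{a-2}(1+x)^{b-2}\big[a(a-1)+2a(a+b-1)x+(a+b)(a+b-1)x^2\big].
\]
Taking $b=s-2$, first with $a=2$ and then with $a=1-s$, we find
\[
k_{\psi_s}''(x)=2^{-s-1}(1+x)^{s-4}N_s(x),
\]
where
\begin{equation}\label{Ns}
\begin{split}
N_s(x)={}&2+4(s-1)x+s(s-1)x^2\\
&+s(s-1)x^{-1-s}+4(s-1)x^{-s}+2x^{1-s}.
\end{split}
\end{equation}
Note that
\begin{equation}\label{N1}
N_s(x)=x^{1-s}N_s(1/x),\qquad N_s(1)=2\big[(s+1)(s+2)-4\big].
\end{equation}
Thus $N_s(1)\leqslant0$ exactly when $s_-\leqslant s\leqslant s_+$, with strict
inequality in the interior of this interval.

We first establish two properties of the generator.

\begin{property}\label{signs}
The function $k_{\psi_s}$ is convex on $(0,\infty)$ for $s\geqslant1$, and
concave there for $0\leqslant s\leqslant s_+$. Condition $(\ref{cross})$ holds
for $\psi_s$ whenever $s_-\leqslant s\leqslant s_+$.
\end{property}

\begin{proof}
For $s\geqslant1$, all the coefficients in (\ref{Ns}) are nonnegative.

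For the other cases we use Descartes' rule of signs for real exponents (see
Jameson \cite{jam}). It states that a nonzero sum $\sum_jc_jx^{a_j}$, with
$a_1<a_2<\cdots$, has at most as many zeros in $(0,\infty)$ as there are sign
changes in the sequence $(c_j)$. Here and below, zeros are counted with
multiplicity. By (\ref{N1}), $N_s$ has as many zeros in $(0,1)$ as in
$(1,\infty)$.

Let $0<s<s_+$. The exponents in increasing order are $-1-s$, $-s$, $0$, $1-s$,
$1$, $2$, and their coefficients have signs $-,-,+,+,-,-$. So $N_s$ has at
most one zero in $(0,1)$. It is negative near $0$ and at $1$, so the number of
these zeros is even, hence zero. By (\ref{N1}), $N_s<0$ on $(0,\infty)$.
Continuity in $s$ gives $N_s\leqslant0$ for $s=0$ and $s=s_+$. In particular,
(\ref{cross}) holds with $x_0=0$ for $0\leqslant s\leqslant s_+$.

Let $s_-<s<0$. Only the terms $4(s-1)x$ and $4(s-1)x^{-s}$ in (\ref{Ns}) are
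negative. After equal powers are collected there are at most four sign
changes, so $N_s$ has at most two zeros in $(0,1)$. As $x\to0$, the two
negative terms are dominated by $2$ and $s(s-1)x^{-1-s}$ respectively. So
$N_s$ is positive near $0$, while $N_s(1)<0$. The number of zeros in $(0,1)$
is therefore odd, hence one. This gives (\ref{cross}) with some
$x_0(s)\in(0,1)$.

For $s=s_-$, choose $s_j\downarrow s_-$ such that $x_0(s_j)$ converges to a
point $x_0\in[0,1]$. The inequalities (\ref{cross}) pass to the limit.
\end{proof}

\begin{property}\label{end}
For $s<1$ we have $0<\psi_s(0)<\infty$, and $\psi_s(0)-\psi_s''(1)$ has the
same sign as $(s+1)(s+2)$. For $s<0$, the limit $\psi_s'(0+)$ is finite.
\end{property}

\begin{proof}
We have $\psi_s''(1)=\frac14$ and $\psi_0(0)=\frac12\ln2>\frac14$. For $s<1$,
$s\ne0$,
\[
\psi_s(0)=\frac{2^{-s}-1}{2s(s-1)}>0,\qquad
\psi_s(0)-\frac14=\frac{R(s)}{4s(s-1)},
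\]
where $R(s)=2^{1-s}-2-s(s-1)$. The function $R$ vanishes at $0$, $-1$ and
$-2$, and $R'''<0$ everywhere. By the remainder formula for interpolation,
$R(s)=\frac16R'''(\xi)\,s(s+1)(s+2)$ for some $\xi$. Since $s-1<0$, the
statement about the sign follows. Finally, (\ref{psi2}) is integrable near $0$
when $s<0$.
\end{proof}

\begin{theorem}\label{main}
Let $s\in\mathbb R$.
\begin{itemize}
\item[(i)] Subadditivity of $\W_s$ on products, its subadditivity on Bayesian
networks, and the inequality $(\ref{two})$ for $\W_s$ are each equivalent to
\begin{equation}\label{range}
0\leqslant(s+1)(s+2)\leqslant4,
\end{equation}
that is, to $s\in[s_-,-2]\cup[-1,s_+]$. For these $s$, the inequalities
$(\ref{eta})$ and $(\ref{neteta})$ hold with the positive constant
$\eta_{\psi_s}$ given by $(\ref{etaf})$.
\item[(ii)] Strong subadditivity of $\W_s$ and its concavity in the sample
size are each equivalent to $0\leqslant s\leqslant s_+$.
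\item[(iii)] Superadditivity of $\W_s$, its strong superadditivity, and its
convexity in the sample size are each equivalent to $s\geqslant1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $s\notin[s_-,s_+]$, then $k_{\psi_s}''(1)>0$ by (\ref{N1}). By
Theorem~\ref{easy}(ii), the inequality (\ref{two}) fails, and with it both
forms of subadditivity. If $s\in[s_-,s_+]$, then $\psi_s$ satisfies the
hypotheses of Theorem~\ref{general}, by Properties \ref{signs} and \ref{end}.
By Property~\ref{end}, condition (a) of that theorem is equivalent to
$(s+1)(s+2)\geqslant0$.

(ii) For $0\leqslant s\leqslant s_+$, Property~\ref{signs} and
Theorem~\ref{easy}(i) give (\ref{strong}), which implies (\ref{conc}).
Conversely, (\ref{conc}) implies (\ref{two}), so $s\leqslant s_+$ by part (i).
Theorem~\ref{sample} and Property~\ref{end} exclude $s<0$.

(iii) For $s\geqslant1$, Property~\ref{signs} and Theorem~\ref{easy}(i) give
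strong superadditivity, which implies the other two properties. Conversely,
either of those two properties gives $\W_s(P^m\|Q^m)\geqslant m\,\W_s(P\|Q)$
for all $m$. For $s<1$ and $P\ne Q$ this contradicts (\ref{bounded}), since
$\psi_s(0)<\infty$.
\end{proof}

In particular, $\W_s$ is neither subadditive nor superadditive precisely when
$s<s_-$, or $-2<s<-1$, or $s_+<s<1$.

\section{Inequalities for Particular Divergence Measures}

\subsection*{5.1. Triangular Discrimination}
Both endpoints of the gap $(-2,-1)$ correspond to $\frac14\Delta$. This
measure is thus a case of equality in condition (a) of Theorem~\ref{general}.

\begin{corollary}
For all Markov pairs,
\begin{equation}\label{tri1}
\Delta[XYZ]+\frac{27}{31}\Delta[Y]\leqslant\Delta[XY]+\Delta[YZ].
\end{equation}
For any two Bayesian networks $P,Q$ with the same sets of parents,
\begin{equation}\label{tri2}
\Delta(P\|Q)\leqslant\sum_{j=1}^m\Big(\Delta[X_jX_{\Pi_j}]
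-\frac{27}{31}\Delta[X_{\Pi_j}]\Big)\leqslant\sum_{j=1}^m\Delta[X_jX_{\Pi_j}].
\end{equation}
\end{corollary}

\begin{proof}
The generator $f(x)=4\psi_{-1}(x)=(x-1)^2/(x+1)$ has $f(0)=1$ and
\[
x^2f''(x)-xf'(x)+f(x)=1+\frac{4x^2(1-x)}{(1+x)^3}.
\]
On $(0,1]$ the right side is largest at $x=\frac12$, where it equals
$\frac{31}{27}$. Apply Theorem~\ref{main}(i) with $s=-1$.
\end{proof}

\begin{remark}
The theorem of \cite{dp}, combined with the classical bounds
$\frac14\Delta\leqslant h\leqslant\frac12\Delta$, gives the outer inequality
in (\ref{tri2}) with an extra factor $2$. The factor $1$ obtained here is best
possible, as a network with a single node shows. By Theorem~\ref{main}(ii),
the constant $\frac{27}{31}$ in (\ref{tri1}) cannot be replaced by $1$. We do
not claim that $\frac{27}{31}$ is optimal.
\end{remark}

\subsection*{5.2. The $d$-Divergence}
Since $0<\frac12<s_+$, Theorem~\ref{main}(ii) applies to $\W_{1/2}=4d$. For
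all Markov pairs,
\[
d[XYZ]+d[Y]\leqslant d[XY]+d[YZ],
\]
and $d(P^m\|Q^m)$ is a concave function of $m$.

\subsection*{5.3. The Chain of Seven Measures}
By Property~\ref{vs} and Theorem~\ref{main}, the additive measure $J$ divides
the chain (\ref{chain}) into two parts. The measures $\Delta$, $I$, $h$ and
$d$ on its left are subadditive on Bayesian networks. The measures $T$ and
$\Psi$ on its right are strongly superadditive. Among those on the left, $I$,
$h$ and $d$ are strongly subadditive and concave in the sample size, whereas
$\Delta$ has neither property.

\end{document}
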